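# The Asymptotically Optimal Speech Enhancer for an Envelope-Correlation Listener Is a Post-Filtered MMSE Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For long envelopes and conditionally independent frames, the minimum mean-square error (MMSE) amplitude estimator maximizes the envelope correlation behind Short-Time Objective Intelligibility (STOI). A listener, however, must tell the spoken utterance from others. We study a model listener who uses this correlation, in one band and without clipping, to pick the spoken $N$-frame envelope from among $e^{NR}$ random typical alternatives unknown to the enhancer. The speech may be any finite-variance, time-invariant function of an i.i.d. excitation, and the observation any process that is jointly stationary and ergodic with it. For $N\to\infty$, we determine the largest expected decision margin over all enhancers, and the exact range of rates $R$ that allow reliable recognition with a positive margin. In this range the optimal enhancer is the MMSE estimator followed by a post-filter. For i.i.d. frames in complex Gaussian noise, the post-filter is always necessary. In one such example, MMSE enhancement raises the correlation from almost zero to almost one, while reducing the recognizable rate by an arbitrarily large factor.

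## I. Introduction

Speech enhancement systems are routinely trained to minimize a mean-square error (MSE) and then judged by an intelligibility predictor. Whether either criterion selects the output that is easiest to recognize is a separate question.

Kolbæk, Tan and Jensen [1] related the two criteria. They approximated STOI [2] by the envelope linear correlation (ELC) and assumed conditionally independent frames. They then showed that the short-time spectral amplitude (STSA) MMSE estimator [3] asymptotically maximizes the expected ELC. Listening tests indicate that this does not settle the matter. Classical enhancers rarely improve intelligibility [4]. Neural enhancers can improve a predictor without helping listeners [5], and can even harm them [6].

ELC compares the output only with the utterance that was spoken. Recognition also depends on how well the output matches utterances that were not. We therefore use ELC as a decision rule, following template-matching models of hearing [7], [8], and ask which enhancer serves this rule best. Speech has been treated as a communication channel before, e.g. in [9].

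Our listener is a mismatched decoder. For a fixed score and a memoryless channel, its performance is given by the LM rate of Hui and of Csiszár and Körner [10], and [11] gives achievable rates for channels with memory. The closest work is that of Zhang [12] and Wang and Zhang [13]. They found that, for i.i.d. *Gaussian* inputs, the conditional mean is the best front end for a nearest-neighbor decoder. Later work treats block memory with Gaussian codebooks [14], general constellations on memoryless channels through conditional moment matching [15], and pre-decoder maps for discrete memoryless channels [16]. Speech envelopes are neither Gaussian nor memoryless.

In this paper we solve the problem for long envelopes, under the assumptions of Secs. II and III. These allow non-Gaussian speech with infinite memory and arbitrary enhancers.

- Theorem 1 gives the best expected margin, the threshold rate for recognition with a positive margin, and a convex training criterion whose minimizer is optimal.
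- Theorem 2 shows that this minimizer is a function of the MMSE output.
- Theorems 3 and 4 show, for i.i.d. frames in Gaussian noise, that maximizing ELC is always strictly suboptimal and can be far worse than no processing.

All results concern the model listener. We make no empirical claim about human listeners.

## II. Envelope-Domain Speech Enhancement

Let $A_t$, $t\in\mathbb Z$, be the clean amplitude in one frequency band. Let $Y_t$ be everything observed in frame $t$, with values in a standard Borel space. It may include phases, other bands and other microphones. We assume throughout:

- **(A1)** $(A_t,Y_t)$ is stationary and ergodic, and $0<\operatorname{Var}A_0<\infty$.
- **(A2)** $A_t=F\big((\xi_{t+s})_{s\in\mathbb Z}\big)$ for an i.i.d. sequence $\xi$ and a measurable $F$.

Assumption (A2) covers, for example, stable source-filter models and hidden Markov models with a finite, irreducible, aperiodic state chain.

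Write $S_t=(A_t-\mathbb EA_0)/\sqrt{\operatorname{Var}A_0}$, and write $X^n=(X_1,\dots,X_n)$ for any process $X$. An *enhancer* is any measurable map from the whole observation $Y$ to a vector $u\in\mathbb R^N$.

Let $\mathcal H$ be the space of square-integrable functions of $Y$, with $\langle f,g\rangle=\mathbb E[fg]$ and norm $\|\cdot\|$. Each $f\in\mathcal H$ defines a *time-invariant* enhancer $f^N$, where $f_t$ is $f$ applied to $Y$ shifted by $t$ frames. Up to scale and offset, the STSA-MMSE estimator is
$$m=\mathbb E[S_0\mid Y].$$

Put $\langle u,v\rangle_N=N^{-1}\sum_tu_tv_t$. Let $e(u)$ be $u$ normalized to zero sample mean and $\|e(u)\|_N=1$, with $e(u)=0$ for constant $u$. The ELC is
$$\rho(s,u)=\langle e(s),e(u)\rangle_N .$$
It ignores offsets and positive scaling, so outputs need not be constrained to be nonnegative.

We write $h$ for entropy rate, $h_d$ for differential entropy and $H_2$ for binary entropy, all in nats.

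## III. Envelope-Correlation Listener

Fix a rate $R>0$. The listener compares the output with the spoken envelope $S^N$ and with $\lceil e^{NR}\rceil$ alternatives $S^{(i)}$. These are independent copies of $S^N$, independent of $(A,Y)$. The enhancer knows the statistics of speech and noise, but not the list.

The listener disregards alternatives whose statistics are not those of speech. To make this precise, fix finite-range quantizers $q_j$, each refining the previous one, with $q_j(S_0)\to S_0$ almost surely and in mean square. Fix *typical sets* $T_N$ with $\Pr(S^N\in T_N)\to1$, such that for each fixed $j$ and $n$, uniformly over $s\in T_N$ as $N\to\infty$:

- **(T1)** The sample means of $s_t$, $|s_t|^2$ and $|s_t-q_j(s_t)|^2$ tend to their expectations.
- **(T2)** The frequencies of $n$-blocks in $q_j(s)$ tend to their probabilities.
- **(T3)** $-N^{-1}\log\Pr\big(q_j(S^N)=q_j(s)\big)\to h(q_j(S))$.

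Such sets exist by the ergodic theorem, the Shannon–McMillan theorem and a diagonal argument. They depend only on the speech law, and the results hold for every such choice.

The listener selects the candidate with the largest ELC. The *margin* is
$$\Delta_N(u)=\rho(S^N,u)-\max_{i:\,S^{(i)}\in T_N}\rho(S^{(i)},u),\tag{1}$$
and recognition succeeds when $\Delta_N>0$. An empty maximum is set to zero, an event of vanishing probability.

A rate is *achievable* if some sequence of enhancers has $\Pr(\Delta_N\ge\delta)\to1$ for some $\delta>0$. Thus the listener may resolve arbitrarily small differences in ELC, but the resolution does not improve with $N$.

## IV. Maximum-Margin Estimator

A *joining* $Q$ is a stationary law of a pair $(S',Y)$ in which $S'$ is distributed as $S$ and $Y$ has its true law. It describes a way in which an alternative can resemble the observation by chance. The true law of $(S,Y)$ and the product law are both joinings. Define
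$$m_Q=\mathbb E_Q[S_0'\mid Y],\qquad I(Q)=\sup_j\lim_{n\to\infty}\frac1n I_Q\big(q_j(S')^n;Y\big),$$
$$K_R=\{m_Q:I(Q)\le R\},\qquad \Psi_R(f)=\max_{k\in K_R}\langle f,k\rangle,$$
and
$$C=\min\{I(Q):m_Q=m\},\qquad C(f)=\min\{I(Q):\langle f,m_Q\rangle\ge\langle f,m\rangle\}.\tag{2}$$
The minima may be infinite. Clearly $C(f)\le C$.

**Lemma 1.** *The set $K_R$ is nonempty, convex and weakly compact, and the minima in (2) are attained. The function $R\mapsto\Psi_R(f)$ is nondecreasing and concave, hence continuous for $R>0$.*

*Proof.* Embed the alphabet of $Y$ in $[0,1]$. Since their marginals are fixed, the joinings form a convex set that is compact under weak convergence.

For square-integrable $a$ and $b$, the map $Q\mapsto\mathbb E_Q[a(S')b(Y)]$ is continuous, because it is a uniform limit of such maps with bounded continuous $a$ and $b$. Hence $Q\mapsto m_Q$ is affine and weakly continuous.

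For $B=q_j(S')$, the limit in the definition of $I(Q)$ equals $h(B)-\inf_nH_Q(B^n\mid Y)/n$. Here $H_Q(B^n\mid Y)$ is an infimum, over finite partitions of the observation space, of continuous concave functions of $Q$. Thus $I$ is convex and lower semicontinuous. It vanishes at the product joining. All claims follow. ∎

Let $V_N(u)=\max_{i:S^{(i)}\in T_N}\langle u,S^{(i)}\rangle_N$. The next two lemmas, proved in Appendices A and B, determine the score of the best alternative.

**Lemma 2.** *For $f\in\mathcal H$ and $\delta>0$, $\Pr\big(V_N(f^N)>\Psi_R(f)+\delta\big)\to0$.*

**Lemma 3.** *For $k\in K_R$ and $\delta>0$,*
$$\sup_u\Pr\big(V_N(u)<\langle u,k^N\rangle_N-\delta\big)\to0,\tag{3}$$
*where the supremum is over all enhancers with $\|u\|_N\le1$.*

Let $k_R$ be the point of $K_R$ nearest to $m$, and define
$$f_R=m-k_R .$$

**Theorem 1.** *Assume (A1) and (A2), and let $R>0$.*

*(a) For every nonzero $f\in\mathcal H$ with mean zero, $\Delta_N(f^N)$ converges in probability to*
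$$\Gamma_R(f)=\frac{\langle f,m\rangle-\Psi_R(f)}{\|f\|}.$$
*This limit is positive exactly when $R<C(f)$.*

*(b) With the supremum taken over all enhancers,*
$$\lim_{N\to\infty}\ \sup_u\ \mathbb E\,\Delta_N(u)=\min_{I(Q)\le R}\|m-m_Q\|=\|f_R\|.\tag{4}$$
*The rate $R$ is achievable if and only if $R<C$.*

*(c) For $R<C$, the enhancer $f_R$ attains (4). Up to positive scaling it is the only maximizer of $\Gamma_R$. It is also the unique minimizer over $\mathcal H$ of the convex criterion*
$$\mathcal L_R(f)=\tfrac12\,\mathbb E(f-S_0)^2+\Psi_R(f).\tag{5}$$

*Proof.* By (T1), $\|e(s)-s\|_N\to0$ uniformly on $T_N$. Hence
$$\Delta_N(u)=\langle e(u),S^N\rangle_N-V_N(e(u))+o(1)\tag{6}$$
in probability, uniformly in $u$. All terms are uniformly bounded in mean square, so the error also vanishes in mean.

(a) The ergodic theorem gives $\|e(f^N)-f^N/\|f\|\,\|_N\to0$, $\langle f^N,S^N\rangle_N\to\langle f,m\rangle$ and $\langle f^N,k^N\rangle_N\to\langle f,k\rangle$. Insert Lemma 2 into (6), and Lemma 3 with a $k$ attaining $\Psi_R(f)$. The sign condition follows from (2).

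(b) Apply Lemma 3 with $k=k_R$, and then condition on $Y$. Uniformly in $u$,
$$\mathbb E\Delta_N(u)\le\mathbb E\langle e(u),S^N-k_R^N\rangle_N+o(1)=\mathbb E\langle e(u),f_R^N\rangle_N+o(1)\le\|f_R\|+o(1).$$
By Lemma 1, $f_R=0$ exactly when $R\ge C$. In that case a constant output attains (4). Since $|\Delta_N|\le2$, the rate is not achievable.

If $R<C$, the projection property gives $\Psi_R(f_R)=\langle f_R,k_R\rangle$. Therefore $\Gamma_R(f_R)=\|f_R\|>0$. By (a), the bound is attained and the rate is achievable.

(c) We have $\Psi_R(f)\ge\langle f,k_R\rangle$, with equality at $f_R$. Therefore
$$\Gamma_R(f)\le\frac{\langle f,f_R\rangle}{\|f\|},\qquad \mathcal L_R(f)\ge\mathcal L_R(f_R)+\tfrac12\|f-f_R\|^2 .$$
Both uniqueness claims follow. ∎

In words, the threshold $C$ is the least information that any channel must carry in order to give the same MMSE estimate as the true one. The training criterion (5) is the MSE plus a penalty. By Lemmas 2 and 3, the penalty is the limiting inner product of the output with its best-matching *wrong* utterance, much like a hardest-negative term in contrastive learning.

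Since $\Gamma_R$ is continuous in $f$, bounded enhancers with finite context come arbitrarily close to the optimum.

## V. Relation to STSA-MMSE Estimators

### A. ELC-Optimal Enhancers

Call a sequence of enhancers *ELC-optimal* if its expected ELC is within $o(1)$ of the maximum. The estimator derived in [1] is an example. The listener treats all such sequences alike.

**Corollary 1.** *If $m\ne0$, the maximal expected ELC tends to $\|m\|$, and the MMSE estimator is ELC-optimal. Every ELC-optimal sequence has $\Delta_N\to\Gamma_R(m)$ in probability.*

*Proof.* As in (6), $\mathbb E\rho(S^N,u)=\mathbb E\langle e(u),m^N\rangle_N+o(1)\le\|m\|+o(1)$, and $u=m^N$ attains this bound. Moreover,
$$\mathbb E\big\|e(u)-m^N/\|m\|\big\|_N^2\le2-2\,\mathbb E\rho(S^N,u)/\|m\|+o(1).$$
The margin is 2-Lipschitz in $e(u)$, so Theorem 1(a) applies. ∎

### B. The MMSE Output Is Sufficient

We speak of *i.i.d. frames* when the pairs $(A_t,Y_t)$ are i.i.d. This implies the conditional independence assumed in [1]. Independence of the $S'_t$ then gives
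$$I(Q)\ge I_Q(S_0';Y_0),\tag{7}$$
with equality for i.i.d. joinings.

Let $\mu$ and $\nu$ be the laws of $S_0$ and $m$. For a coupling $\pi$ of $\mu$ and $\nu$, write $(X,M)$ for its coordinates and $I(\pi)$ for their mutual information.

**Theorem 2.** *Under (A1) and (A2), $f_R$ is a function of the MMSE output process $(m_t)$. This post-filter and the threshold $C$ are determined by the law of $S$ and the law of $(m_t)$ separately.*

*For i.i.d. frames, $f_R=\phi_R(m)$ for a scalar function $\phi_R$, which is nondecreasing if $\nu$ has no atoms. In addition,*
$$C=\min\{I(\pi):\mathbb E_\pi[X\mid M]=M\}.\tag{8}$$

*Proof.* Let $\mathcal M$ be the $\sigma$-field generated by $(m_t)$. Given $Q$, keep the joint law of $S'$ and $(m_t)$, but make $S'$ and $Y$ conditionally independent given $\mathcal M$. This does not increase $I$, and it replaces $m_Q$ by $\mathbb E[m_Q\mid\mathcal M]$.

The contraction $\mathbb E[\,\cdot\mid\mathcal M]$ therefore maps $K_R$ into itself and fixes $m$. By uniqueness of the nearest point, it fixes $k_R$. So $k_R$ can be computed from the joinings of $S$ with $(m_t)$ alone. The same holds for $C=\inf\{R>0:f_R=0\}$.

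For i.i.d. frames, let $\pi$ be the law of $(S_0',m)$ under $Q$. Replace $Q$ by the i.i.d. joining that draws $S'_t$ from $\pi(\,\cdot\mid m_t)$. By (7) and data processing, its information is $I(\pi)\le I(Q)$. Its conditional mean is $\mathbb E[m_Q\mid m]$. The argument above now gives $f_R=\phi_R(m)$, Eq. (8), and
$$\Psi_R(\phi(m))=\max\{\mathbb E_\pi[X\phi(M)]:I(\pi)\le R\}.\tag{9}$$

By data processing, (9) depends only on the law of $\phi(M)$. If $\nu$ has no atoms, the nondecreasing rearrangement of $\phi_R$ preserves this law and does not decrease $\mathbb E[M\phi_R(M)]$. It therefore also minimizes (5), and so equals $\phi_R$. ∎

In words, MSE training discards nothing that this listener can use. The remaining step depends only on the statistics of clean speech and of enhanced speech, not on how they are paired.

Problem (8) is known in mathematical finance as the martingale Schrödinger bridge. It was introduced by Henry-Labordère, and its duality theory is due to Nutz and Wiesel [17].

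### C. The MMSE Output Is Not Optimal

**Theorem 3.** *Let the frames be i.i.d., with $A_0\ge0$ and $I(A_0;Y_0)<\infty$, and suppose that the law of $m$ has no atoms. Then $C(m)<C$. For $C(m)<R<C$, the recognition probability tends to zero for every ELC-optimal sequence of enhancers, and to one for $f_R$.*

The proof is in Appendix C. It shows that optimality of $m$ would force the clean signal to range over the whole real line, as the Gaussian inputs of [12], [13] do and amplitudes cannot.

The hypotheses hold for *every* nonconstant i.i.d. amplitude of finite variance observed as
$$Y_t=|A_t+W_t|,\tag{10}$$
where $W$ is independent, white, circular complex Gaussian noise. Indeed, the mutual information is bounded by a Gaussian channel capacity. The Rice density has a strictly monotone likelihood ratio, so $m$ is strictly increasing in $Y_0$ and has no atoms. This includes the model of [3] with constant variances.

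## VI. Examples and Fixed Envelope Length

### A. Higher ELC With Lower Recognition

The loss in Theorem 3 can be almost total.

**Theorem 4.** *For every $\delta>0$ there are a four-valued i.i.d. envelope, observed as in (10), and rates $0<R_1<\delta R_2$, such that:*

1. *The limiting ELC is below $\delta$ without processing and above $1-\delta$ after MMSE enhancement.*
2. *For $R_1<R<R_2$, the recognition probability tends to one without processing and to zero after MMSE enhancement.*

The envelope, constructed in Appendix D, has rare peaks that carry nearly all of its variance. A faint ripple carries nearly all of the information that the listener receives. The MMSE estimator keeps the peaks and suppresses the ripple.

### B. Closed-Form Enhancers

Two families admit explicit solutions, as shown in Appendix E.

**Proposition 1.** *(a) Let the frames be i.i.d. Suppose that the law of $(S_0,Y_0)$ has density $\exp\{s\,g(y)+a(s)+b(y)\}$ with respect to the product of its marginals, where $g$ is square-integrable and $a,b$ are integrable. Then $C=C(g)=I(A_0;Y_0)$.*

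*(b) Let $(S,Y)$ be jointly Gaussian. Suppose that $S$ and the error $S_t-m_t$ have spectral densities $P_S$ and $P_E$, bounded above and away from zero. Let $f$ be $(m_t)$ filtered with frequency response $1/P_E$. Then*
$$C=C(f)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{P_S}{P_E}\,d\omega .$$

For a two-level envelope with square-integrable log-likelihood ratio, (a) prescribes the log-odds of speech presence, whereas MMSE outputs the probability. For white Gaussian noise added to the envelope, $g$ is linear, so no enhancer extends the range of achievable rates. In (b), the post-filter emphasizes the modulation frequencies at which the MMSE error is small.

### C. Fixed Envelope Length

STOI averages over $J$ bands and over sliding windows of 30 frames. To cover this case, assume (A1) and (A2) for the multi-band envelope. Redefine $S_t\in\mathbb R^{30J}$ as the stack of the $J$ clean windows ending at frame $t$. Each is centered and scaled to Euclidean norm $J^{-1/2}$, or set to zero if constant. Form $G_t$ from the output in the same way. The unclipped STOI of an utterance with $N$ windows is then exactly $\langle S^N,G^N\rangle_N$.

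The proofs of Lemmas 1–3 use neither that $S_0$ is scalar nor that it is standardized. They hold unchanged with products read as inner products. Put $\alpha=\mathbb E[S_0\mid Y]$. The proofs of Theorem 1(a) and of the upper bound in (b) then give the following.

**Corollary 2.** *Let the listener score candidates by unclipped STOI. A time-invariant system with $G_0=g(Y)$ has limiting margin $\langle g,\alpha\rangle-\Psi_R(g)$. Every sequence of systems satisfies $\limsup\mathbb E\Delta_N\le\operatorname{dist}(\alpha,K_R)$.*

Training on unclipped STOI thus maximizes only the first of two terms. We do not claim that the last bound is attained, because overlap and normalization restrict the possible $g$.

## VII. Conclusion

We have derived the asymptotically best enhancer for a listener who recognizes speech by envelope correlation. Under (A1) and (A2), it is the MMSE estimate minus the nearest pattern that wrong utterances can imitate. MSE training is therefore a sufficient first stage. For i.i.d. frames in Gaussian noise it is never an optimal last stage, and training on ELC does not help.

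The results are asymptotic, omit clipping, and use random lists of typical alternatives. The converse in Theorem 1 does not cover a listener whose resolution becomes infinitely fine as $N$ grows.

## Appendix A: Upper Bound on the Best Alternative

This appendix proves Lemma 2. For a stationary joining $\lambda$ of finite-valued processes $B$ and $Z$, put $i(\lambda)=h(B)+h(Z)-h_\lambda(B,Z)$. We use Pinsker's formula [18],
$$i(\lambda)=\lim_n\tfrac1nI_\lambda(B^n;Z)=\lim_n\tfrac1nI_\lambda(Z^n;B).\tag{11}$$
The counting step follows Misiurewicz's proof of the variational principle for entropy.

Fix $\epsilon\in(0,1)$ and $R'>R$. Choose $B=q_j(S)$ with $\|S_0-B_0\|\le\epsilon$. Choose a finite-valued $Z_0\in\mathcal H$ with $\|f-Z_0\|\le\epsilon$, and let $Z$ be the process of its shifts. Put $\kappa=\|f\|+\|S_0\|+2$.

By the Cauchy–Schwarz inequality, replacing $(S_0',f)$ by $(q_j(S'_0),Z_0)$ changes the expected product by less than $\kappa\epsilon$ under any joining. By (T1) and the ergodic theorem, the same holds for the sample inner products, uniformly on $T_N$, almost surely for large $N$.

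Fix a realization $z$ of $Z$ whose block frequencies converge to their probabilities. Put
$$c=\Psi_{R'}(f)+\kappa\epsilon,\qquad E_N=\{b\in q_j(T_N):\langle z^N,b\rangle_N\ge c\}.$$
We claim that
$$\limsup_N N^{-1}\log|E_N|\le h(B)-R'.\tag{12}$$

Pass to a subsequence attaining the upper limit. We may assume that $E_N\neq\emptyset$ along it. Let $\hat b$ be uniform on $E_N$. For each $n$, consider the $n$-blocks of $\hat b$ and $z$ starting at a common, independent, uniformly chosen position.

Along a further subsequence, their joint laws converge for all $n$ to the marginals of a stationary law $\lambda$. By (T2), $\lambda$ is a joining of $B$ and $Z$. It satisfies $\mathbb E_\lambda[B_0Z_0]\ge c$.

Split $\hat b$ into $n$-blocks and sum over the $n$ possible offsets. The $z$-block is a function of the position, so
$$n\log|E_N|\le N\,H(\hat b\text{-block}\mid\text{position})+O_n(1)\le N\,H(\hat b\text{-block}\mid z\text{-block})+O_n(1).$$
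Letting $N\to\infty$ and then $n\to\infty$ bounds the left side of (12) by $h(B)-i(\lambda)$.

Now extend $\lambda$ to a joining $Q$. Draw $S'$ given $B$, and independently $Y$ given $Z$, from their true conditional laws. For any $B'=q_{j'}(S')$, Eq. (11) and data processing give
$$\lim\tfrac1nI(B'^n;Y)=\lim\tfrac1nI(B'^n;Z)=\lim\tfrac1nI(Z^n;B')\le\lim\tfrac1nI(Z^n;B).$$
Thus $I(Q)\le i(\lambda)$. On the other hand, $\langle f,m_Q\rangle>c-\kappa\epsilon=\Psi_{R'}(f)$, which forces $I(Q)>R'$. This proves (12).

By (T3), each element of $E_N$ has probability $e^{-Nh(B)+o(N)}$. Hence some alternative is quantized into $E_N$ with probability at most $e^{N(R-R')+o(N)}\to0$. So $V_N(f^N)\le\Psi_{R'}(f)+2\kappa\epsilon$ with probability tending to one. Let $\epsilon\downarrow0$ and $R'\downarrow R$, using Lemma 1. ∎

## Appendix B: Lower Bound on the Best Alternative

This appendix proves Lemma 3. Assumption (A2) enters through Ornstein's theorem [19], [20]. It states that a finite-valued, time-invariant function $B$ of an i.i.d. process is *finitely determined*, in the following sense. Suppose that ergodic processes $\tilde B$ on the same alphabet converge to $B$ in finite-dimensional distributions and in entropy rate. Then they have stationary joinings with $B$ for which $\Pr(\tilde B_0\ne B_0)\to0$.

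Fix $j$, and put $B=q_j(S)$ and $\beta=\max|q_j|$.

**Step 1: Ergodic approximation.** *Let $\lambda$ be a stationary joining of $B$ with a finite-valued ergodic process $Z$. Then there are ergodic joinings $\lambda_n$ with $\limsup i(\lambda_n)\le i(\lambda)$, under which the law of $(B_0,Z_0)$ tends to its law under $\lambda$.*

Let $U$ be a stationary renewal process, independent of $Z$, with gaps $n$ and $n+1$ equally likely. Define $\tilde B$ on each renewal interval as follows. Fill the first $n$ positions by an independent draw from $\lambda(B^n\in\cdot\mid Z^n)$, given the $Z$-block at those positions. Fill any remaining position with a fixed letter.

Since $U$ is mixing, $(\tilde B,Z)$ is ergodic. Its finite-dimensional laws tend to those of $\lambda$ as $n\to\infty$, and $h(U)\to0$. Writing $h(\cdot\mid\cdot)$ for conditional entropy rate and $\mathcal Z$ for the alphabet of $Z$,
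$$h(\tilde B\mid Z)\ge h(\tilde B\mid Z,U)=\frac{H_\lambda(B^n\mid Z^n)}{n+1/2},$$
$$h(Z\mid\tilde B)\le h(U)+\frac{H_\lambda(Z^n\mid B^n)+\log|\mathcal Z|}{n}.$$
The first bound gives $\liminf h(\tilde B,Z)\ge h_\lambda(B,Z)$. Subtracting the second gives $\liminf h(\tilde B)\ge h(B)$. Entropy rate is upper semicontinuous, so $h(\tilde B)\to h(B)$.

Apply Ornstein's theorem and glue the two joinings along $\tilde B$. This gives a stationary triple $(B,\tilde B,Z)$ with $\Pr(B_0\ne\tilde B_0)=\eta_n\to0$. The marginals $B$ and $(\tilde B,Z)$ are ergodic, so almost every ergodic component shares them. Choose such a component with disagreement at most $\eta_n$, and let $\lambda_n$ be its $(B,Z)$-marginal. By Fano's inequality, $h_{\lambda_n}(B,Z)\ge h(\tilde B,Z)-o(1)$. The claim follows.

**Step 2: Covering.** Let $V_N^j$ be $V_N$ with $q_j(S^{(i)})$ in place of $S^{(i)}$ in the inner product. *Let $Z$ be a finite-valued time-invariant function of $Y$, and let $\lambda$ be an ergodic joining of $B$ and $Z$ with $i(\lambda)<R$. Then $k=\mathbb E_\lambda[B_0\mid Z]$ satisfies (3) with $V_N^j$ in place of $V_N$, for every $\delta>0$.*

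Given $Y$, draw $\hat B$ from $\lambda(B^N\in\cdot\mid Z^N)$. Then draw $\hat S$ from the law of $S^N$ given $q_j(S^N)=\hat B$. Unconditionally, $\hat S$ has the law of $S^N$. Given $Y$, its density with respect to that law is
$$D=\frac{\lambda(\hat B,Z^N)}{\lambda(\hat B)\,\lambda(Z^N)}.$$

Choose $R'\in(i(\lambda),R)$. By the Shannon–McMillan theorem, the event $F_N=\{\hat S\in T_N,\ D\le e^{NR'}\}$ has probability tending to one. By martingale convergence and stationarity, $\hat k=\mathbb E[\hat B\mid Y]$ satisfies $\mathbb E\|\hat k-k^N\|_N^2\to0$.

Put $p=\delta/(2\beta+\delta)$. Outside a set of observations of vanishing probability, which does not depend on $u$,
$$\Pr(F_N^c\mid Y)\le p/2\quad\text{and}\quad\|\hat k-k^N\|_N\le\delta .$$
The score $\langle u,\hat B\rangle_N$ lies in $[-\beta,\beta]$ and has conditional mean $\langle u,\hat k\rangle_N$. It is therefore at least this mean minus $\delta$ with conditional probability at least $p$.

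Now change measure on $F_N$. Given $Y$, each alternative independently has probability at least $(p/2)e^{-NR'}$ of being typical and scoring at least $\langle u,k^N\rangle_N-2\delta$. All alternatives fail with probability at most $\exp\{-(p/2)e^{N(R-R')}\}\to0$.

**Step 3: Convexity.** The functions $k$ that satisfy (3) with $V_N^j$ for every $\delta$ form a closed convex subset of $\mathcal H$. It contains the closed convex hull $\mathcal G$ of the functions from Step 2. The set $\mathcal G$ is bounded, and it is nonempty because $Z$ may be constant.

Let $I(Q)<R$ and $\bar k=\mathbb E_Q[q_j(S'_0)\mid Y]$. Suppose that $\bar k\notin\mathcal G$. Then some $g\in\mathcal H$ satisfies
$$\langle g,\bar k\rangle>\sup_{k\in\mathcal G}\langle g,k\rangle.\tag{13}$$
By boundedness, $g$ may be taken finite-valued. Put $Z_t=g_t$, and let $\lambda$ be the law of $(q_j(S'),Z)$ under $Q$. By (11), $i(\lambda)\le I(Q)<R$.

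Step 1 now yields ergodic joinings with $i(\lambda_n)<R$ for large $n$ and
$$\big\langle g,\mathbb E_{\lambda_n}[B_0\mid Z]\big\rangle=\mathbb E_{\lambda_n}[B_0Z_0]\to\langle g,\bar k\rangle .$$
This contradicts (13). Hence $\bar k\in\mathcal G$.

Finally, put $\epsilon_j=\|S_0-q_j(S_0)\|$. Then $\|\bar k-m_Q\|\le\epsilon_j$, and (T1) gives $|V_N-V_N^j|\le\epsilon_j+o(1)$. Letting $j\to\infty$ proves (3) for $k=m_Q$. If $I(Q)=R$, mix $Q$ with the product joining and let the weight of the latter tend to zero. ∎

## Appendix C: Strict Suboptimality

This appendix proves Theorem 3. Let $\pi^*$ attain (8). We have $C\le I(A_0;Y_0)<\infty$. Also $C>0$, since an independent coupling in (8) would make $M$ constant.

Because $\mathbb E_{\pi^*}[XM]=\|m\|^2$, we have $\Psi_C(m)\ge\|m\|^2$. Suppose that equality holds. Let $\tau\in[0,\infty)$ be a supergradient of $R\mapsto\Psi_R(m)$ at $C$. By (9), $\pi^*$ maximizes
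$$\mathbb E_\pi[XM]-\tau I(\pi)$$
over all couplings of finite information.

*Case $\tau=0$.* In any coupling, resampling $X$ from $\mu$ given $q_j(X)$ makes the information finite. It changes $\mathbb E[XM]$ by $o(1)$ as $j\to\infty$. So $\pi^*$ maximizes $\mathbb E[XM]$ over all couplings. By Hoeffding's covariance identity, it is the comonotone coupling.

Since $\nu$ has no atoms, $X$ is then a function of $M$. The constraint in (8) gives $X=M$, and hence $I(\pi^*)=\infty$. This is a contradiction.

*Case $\tau>0$.* Now $\pi^*$ minimizes $\mathbb E_\pi c+I(\pi)$ with $c(s,x)=(s-x)^2/(2\tau)$. We use the structure theorem of entropic optimal transport [21]. For a nonnegative cost $c\in L^1(\mu\otimes\nu)$, the minimizer has density $e^{-c}$ with respect to $\mu\otimes\nu$, times a positive finite function of each variable. Thus
$$\frac{d\pi^*}{d(\mu\otimes\nu)}=\exp\{sx/\tau+a(s)+b(x)\}.$$

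The transform $\Lambda(x)=\int e^{sx/\tau+a(s)}\mu(ds)$ is finite for $\nu$-almost every $x$. It is therefore analytic on an open interval of full $\nu$-measure.

The constraint in (8) reads $\tau\Lambda'(x)=x\Lambda(x)$ for $\nu$-almost every $x$. This holds at uncountably many points, hence on the whole interval. So $\Lambda(x)$ is proportional to $e^{x^2/(2\tau)}$. By uniqueness of Laplace transforms, $e^a\mu$ is a multiple of the Gaussian law $\mathcal N(0,\tau)$. This is impossible, because $S_0$ is bounded below.

We conclude that $\Psi_C(m)>\|m\|^2$. Continuity in $R$ gives $C(m)<C$. Since $\Psi_{C(m)}(m)\ge\|m\|^2$, concavity gives $\Psi_R(m)>\|m\|^2$ for $C(m)<R<C$. For these rates, $\Gamma_R(m)<0<\Gamma_R(f_R)$. Corollary 1 and Theorem 1 complete the proof. ∎

## Appendix D: Construction for Theorem 4

Let $W_t$ have standard real and imaginary parts. For small $\epsilon$, put $b=1/\epsilon$ and $p=\epsilon^{5/2}$. Let $A_0=L+X$, where $X$ takes each value $\pm\epsilon$ with probability $(1-p)/2$, and each of the values $b$ and $b+1$ with probability $p/2$. Let $E=\{X\ge b\}$.

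We first treat the limit $L\to\infty$. After subtracting $L$, the observation is then $Y=X+G$, where $G$ has the standard Gaussian density $\varphi$. Put $\hat x(Y)=\mathbb E[X\mid Y]$.

*Correlation.* We have $\operatorname{Var}X\sim\epsilon^{1/2}$. The squared limiting ELC without processing is $\operatorname{Var}X/(1+\operatorname{Var}X)\to0$. The estimator $b\,\mathbf 1\{Y>b/2\}$ has MSE $O(\epsilon^2)$, so $\|m\|^2=1-O(\epsilon^{3/2})$.

*No processing.* Suppose that $X'$ has the law of $X$ and that $\mathbb E[X'Y]\ge\mathbb E[XY]$. Then $\operatorname{Var}(Y-X')\le\operatorname{Var}(Y-X)$. The Gaussian maximum-entropy bound gives
$$I(X';Y)\ge h_d(Y)-\tfrac12\log\big(2\pi e\operatorname{Var}(Y-X)\big).\tag{14}$$
The right side equals $I(X;Y)$, which is at least $(1-p)\,I(X;Y\mid E^c)\sim\epsilon^2/2$. By (7) and Theorem 1(a), recognition succeeds for all $R<R_2=\epsilon^2/4$ once $\epsilon$ is small.

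*MMSE enhancement.* Let $\theta$ be the median of $Y$ given $E$. On $E$, set $X'=b+\mathbf 1\{Y>\theta\}$. On $E^c$, let $X'=\pm\epsilon$ with an independent fair sign. Then $X'$ has the law of $X$, and
$$I(X';Y)\le R_1=H_2(p)+p\log2=o(\epsilon^2).$$

For $y\le b/4$, the posterior probability of $E$ is exponentially small in $b^2$, so $|\hat x(y)|\le2\epsilon$. Also $|\hat x|\le b+1$ everywhere. Hence
$$\mathbb E[(X'-X)\hat x;E^c]=-\frac{(1-p)\epsilon}{2}\int\hat x(y)\,[\varphi(y-\epsilon)-\varphi(y+\epsilon)]\,dy=O(\epsilon^3).$$

On $E$, write $X=b+U$ with $U$ a fair bit, and put $\eta=\Pr(U=1\mid U+G)$. For $y\ge3b/4$, the posterior probability of $E^c$ is exponentially small. So, given $E$, $\hat x(Y)-b\to\eta$ in mean as $\epsilon\to0$. Since $\theta=b+\frac12$ and $\mathbb E[X'-X\mid E]=0$,
$$\mathbb E[(X'-X)\hat x\mid E]\to\mathbb E\big[(\mathbf 1\{\eta>\tfrac12\}-\eta)(\eta-\tfrac12)\big]>0.$$

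As $p\gg\epsilon^3$, we obtain $\mathbb E[X'\hat x]>\mathbb E[X\hat x]$ for small $\epsilon$. The corresponding i.i.d. joining shows that $\Gamma_R(m)<0$ for all $R\ge R_1$.

*Finite $L$.* Fix $\epsilon$ small enough for all of the above. Under (10), the density of $Y_0-L$ given $X=x$ tends pointwise to $\varphi(y-x)$ as $L\to\infty$. The Bessel function satisfies $I_0(z)=O(e^z/\sqrt z)$, so for $L\ge2$ this density is at most a constant times $(1+|y-x|)^{1/2}\varphi(y-x)$.

By dominated convergence, the second moments, the entropy in (14), the median and the integrals involving $\hat x$ all converge. The inequalities used are strict, so they persist for large finite $L$. ∎

## Appendix E: Closed Forms

This appendix proves Proposition 1. Let $P$ be the true joining, so that $C(f)\le C\le I(P)$. It suffices to show that $\langle f,m_Q\rangle\ge\langle f,m\rangle$ implies $I(Q)\ge I(P)$, with $f=g$ in part (a).

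(a) By (7) and the nonnegativity of relative entropy,
$$I(Q)\ge\mathbb E_Q[S_0'g+a+b]\ge\mathbb E_P[S_0g+a+b]=I(A_0;Y_0)=I(P).$$

(b) For $B=q_j(S')$, the limit in the definition of $I(Q)$ equals $I_Q(B_0;B_{<0},Y)-I(B_0;B_{<0})$, and it is nondecreasing in $j$. Since $I(S_0;S_{<0})<\infty$, letting $j\to\infty$ gives
$$I(Q)=h_d(S_0\mid S_{<0})-h_d(S_0'\mid S'_{<0},Y).$$

Let $P_D$ be the spectral density of $D_t=S'_t-m_t$ under $Q$. The last entropy equals $h_d(D_0\mid D_{<0},Y)$. The Gaussian maximum-entropy bound and the Kolmogorov–Szegő prediction formula give
$$I(Q)\ge\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{P_S}{P_D}\,d\omega .$$
For $Q=P$, equality holds with $P_D=P_E$, because the error is Gaussian and independent of $Y$.

Expanding $D$ shows that $(2\pi)^{-1}\int P_D/P_E\,d\omega$ equals $-2\langle f,m_Q\rangle$ plus a term that depends only on the marginals. It equals one at $Q=P$. It is therefore at most one whenever $\langle f,m_Q\rangle\ge\langle f,m\rangle$. Jensen's inequality then gives $\int\log P_D\le\int\log P_E$, and so $I(Q)\ge I(P)$. ∎
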